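# The Price of Memory for Worst-Case Cover Times in Ergodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case cover time $t^*_{cov}$ of an ergodic Markov decision process (MDP) is a maximum over stationary policies, although a learning agent is not stationary. For hitting times this restriction loses nothing. We show that for cover times it loses an unbounded factor, and we determine that factor for rapidly mixing MDPs. The worst-case cover time over all history-dependent strategies satisfies

$$t^{ad}_{cov}\le(1+\epsilon)\,\min\{1+\ln\tau,\ \ln\ln|\mathcal S|\}\;t^*_{cov}+\mathcal O\big(t^*_{hit}\ln(t^*_{mix}/\epsilon)\big),$$

where $\mathcal S$ is the state space, $\tau$ is the ergodicity parameter, and $t^*_{hit}$, $t^*_{mix}$ are the worst-case hitting and mixing times. Both terms in the minimum are asymptotically attained, including their leading constants. A gap of order $\ln\ln|\mathcal S|$ occurs even with two actions.

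**Keywords:** Markov decision process, cover time, history-dependent strategy, adaptivity gap, mixing time, ergodicity parameter

## 1. Introduction

An agent that learns along one trajectory must wait for the trajectory to visit every state. The primal-dual method of Gong and Wang (2020) makes this wait explicit: it collects one transition from each state and only then updates its policy. Their regret bound therefore involves $t^*_{cov}$, the largest expected cover time of a stationary policy. They control it through the worst-case mixing time and the ergodicity parameter $\tau$ of Wang (2017). Stationary policies suffice in their analysis because the policy is frozen during each batch.

We ask how much longer a batch can last if the agent may react to what it has seen. Average rewards and expected hitting times are maximized by stationary policies. The argument fails for cover times, because the set of unvisited states is not a function of the current state.

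Cover times of a single chain have been studied extensively. Matthews (1988) bounds them by hitting times, Aldous (1983) and Zuckerman (1992) treat rapidly mixing chains, and Ding et al. (2012) determine them up to a constant for reversible chains. For controlled walks, Georgakopoulos et al. (2019), Haslegrave et al. (2020) and Nawaz and Ornik (2022) use memory to make covering *faster*. Analyses of learning algorithms need the opposite direction, and often assume a covering bound outright (Even-Dar and Mansour, 2003). The best comparison we know comes from Matthews' argument, which applies to any strategy and gives $t^{ad}_{cov}\le(1+\ln|\mathcal S|)\,t^*_{cov}$. We know of no earlier example in which the ratio is unbounded.

This paper makes the following contributions.

- We replace Matthews' factor $\ln|\mathcal S|$ by $\mathcal O(\ln\ln|\mathcal S|+\ln t^*_{mix})$ for every ergodic MDP. The largest ratio among MDPs with polylogarithmic mixing time is $\Theta(\ln\ln|\mathcal S|)$.
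- For fixed $\tau$ and a fixed, sufficiently large bound on the mixing time, the largest ratio converges to exactly $1+\ln\tau$ as $|\mathcal S|\to\infty$.
- The main step converts a strategy that avoids a set into one stationary policy under which the members of that set are individually hard to hit. It uses an auxiliary average-cost problem.

We do not know whether the term $\ln t^*_{mix}$ is necessary. When the mixing time is a power of $|\mathcal S|$, our bound on the ratio has the same order as Matthews'.

## 2. Preliminaries

### 2.1. Policies and Strategies

An MDP has a finite state space $\mathcal S$ of size $n\ge3$, a finite action space $\mathcal A$, and transition matrices $(P^a)_{a\in\mathcal A}$. Rewards play no role. A *policy* $\pi$ is stationary and may be randomized. A *strategy* may choose its action at random as a function of the whole history. We assume that each policy has an irreducible and aperiodic transition matrix $P^\pi$, with stationary distribution $\nu^\pi$.

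For a trajectory $s_0,s_1,\dots$ and a nonempty set $B\subseteq\mathcal S$, let

$$T_B=\min\{k\ge0:s_k\in B\},\qquad T_{cov}=\max_{y\in\mathcal S}T_y.$$

Gong and Wang (2020) do not count $s_0$ as a visit. This changes worst-case expected hitting and cover times by at most one.

### 2.2. Two Bellman Equations

Let $f_B(x)$ be the supremum of $\mathbf E_xT_B$ over all strategies, and let $H_B=\max_xf_B(x)$. Every policy reaches $B$. Hence $f_B$ is finite, and it is attained from all starting states by one deterministic policy $\pi_B$ (Bertsekas and Tsitsiklis, 1991). Moreover,

$$1+(P^af_B)(x)\le f_B(x)\quad\text{for }x\notin B,\qquad\text{with equality for }a=\pi_B(x).\tag{1}$$

For a single state $y$, we choose $\pi_y(y)$ to attain $R_y:=\max_a\{1+(P^af_y)(y)\}$. Then $R_y$ is the expected return time to $y$ under $\pi_y$, so $R_y=1/\nu^{\pi_y}_y$.

For a cost function $c:\mathcal S\to\mathbb R$, the least average cost $\bar v=\min_\pi\sum_x\nu^\pi_xc(x)$ is attained by a deterministic policy. There is also a function $h$ with

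$$c+P^ah-h\ge\bar v\,\mathbf 1\qquad\text{for all }a\in\mathcal A\tag{2}$$

(Puterman, 2014, Chapter 8).

## 3. A Strategy That Delays Covering

We first build an MDP in which memory helps. The discussion here is informal, and the proofs are in Appendix F.

**Protection as a shared budget.** Fix parameters $\rho>1$ and $g\ge1$. Call $m=\lfloor n/\ln n\rfloor$ states *rare* and the others *ordinary*. Put

$$Z=n\ln n,\qquad\ell=\frac{\ln n}{\rho},\qquad p_i=\frac{\max\{\ln i,\ell\}}{Z}\quad(1\le i\le m).\tag{3}$$

An action is a ranking of the rare states. From an ordinary state, the process moves to the rare state of rank $i$ with probability $p_i$, and otherwise to a uniform ordinary state. From a rare state, it stays put with probability $1-1/g$, and otherwise moves to a uniform ordinary state. The holding time $g$ serves only to center the stationary probabilities around $1/n$.

**Making all commitments equally good.** A policy can protect a fixed group of $N\ge e^\ell$ rare states, so that each is hit at rate about $(\ln N)/Z$. Collecting $N$ coupons at this rate takes time about $Z$. The choice of $N$ makes no difference, and neither does randomization.

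**Re-ranking the survivors.** A strategy can move its protection to whichever states are still unvisited, as in Algorithm 1.

> **Algorithm 1: Protect the Unvisited States**
>
> Initialize $U$ to the set of rare states.
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Set $U\leftarrow U\setminus\{s_k\}$.
> 2. Play a ranking that puts the states of $U$ first.

With $N$ states left, the next discovery takes at least $Z/(N\max\{\ln N,\ell\})$ steps on average. The sum over $N$ is about $(1+\ln\rho)Z$. In effect, the strategy gains $Z\ln2$ steps each time the number of survivors falls from $N$ to $\sqrt N$.

## 4. Cover Time Analysis

We now show that this example is asymptotically extremal among rapidly mixing MDPs.

### 4.1. Main Result

**Assumption 1 ($\tau$-stationarity; Wang, 2017)** *Every policy $\pi$ satisfies $\frac1{\sqrt\tau\,n}\le\nu^\pi_y\le\frac{\sqrt\tau}{n}$ for all $y\in\mathcal S$.*

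**Definition 1 (Worst-Case Times)** *Let $t^*_{mix}$ be the least $k\ge1$ such that $\|(P^\pi)^k(x,\cdot)-\nu^\pi\|_{TV}\le1/4$ for all policies $\pi$ and states $x$. Let*

$$t^*_{hit}=\max_yH_y,\qquad t^*_{cov}=\sup_{\text{policies}}\max_x\mathbf E_xT_{cov},\qquad t^{ad}_{cov}=\sup_{\text{strategies}}\max_x\mathbf E_xT_{cov}.$$

**Theorem 2** *There is an absolute constant $C$ such that, under Assumption 1 and for every $\epsilon\in(0,1/2]$,*

$$t^{ad}_{cov}\le(1+\epsilon)\min\{1+\ln\tau,\ \ln\ln n\}\;t^*_{cov}+C\,t^*_{hit}\ln(t^*_{mix}/\epsilon).\tag{4}$$

Every ergodic MDP satisfies Assumption 1 for some $\tau$, so the bound with $\ln\ln n$ needs only ergodicity. Since $t^*_{hit}\le t^*_{cov}$, the ratio $t^{ad}_{cov}/t^*_{cov}$ is also $\mathcal O(\ln(2\tau t^*_{mix}))$, whatever the numbers of states and actions. This bounds the increase in worst-case batch length when a learner updates its policy during the batch.

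**Theorem 3** *There are $n$-state ergodic MDPs with the following properties.*

*(a) For any $\tau>1$, $\delta>0$ and all large $n$: Assumption 1 holds, $t^*_{mix}\le\lceil3\sqrt\tau\rceil$, and $t^{ad}_{cov}\ge(1+\ln\tau-\delta)\,t^*_{cov}$.*

*(b) For all large $n$: $t^*_{mix}=1$ and $t^{ad}_{cov}\ge(1-o(1))(\ln\ln n)\,t^*_{cov}$.*

*(c) For infinitely many $n$: $|\mathcal A|=2$, $t^*_{mix}=\mathcal O(\ln n)$, and $t^{ad}_{cov}=\Omega(\ln\ln n)\,t^*_{cov}$.*

**Corollary 4** *Let $\Gamma(n,t)$ be the supremum of $t^{ad}_{cov}/t^*_{cov}$ over $n$-state ergodic MDPs with $t^*_{mix}\le t$. Let $\Gamma(n,t,\tau)$ be the supremum over those that also satisfy Assumption 1. As $n\to\infty$,*

- *$\Gamma(n,t,\tau)\to1+\ln\tau$ for fixed $\tau>1$ and $t\ge\lceil3\sqrt\tau\rceil$;*
- *$\Gamma(n,t)=(1+o(1))\ln\ln n$ for fixed $t\ge1$;*
- *$\Gamma(n,t)=\Theta(\ln\ln n)$ for $1\le t\le(\ln n)^{\mathcal O(1)}$.*

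### 4.2. Sketch of the Proof

**Returning to safety.** Suppose a set $B$ can be avoided for much longer than the mixing time. Call a state *safe* if $f_B$ is nearly maximal there. Every strategy reaches a safe state in $4t^*_{mix}$ expected steps. Otherwise, combining two policies would produce one that mixes too slowly (Appendix B).

**What a stationary cover time implies.** Under one rapidly mixing policy, $N$ states with hitting rates at most $\lambda$ take time about $(\ln N)/\lambda$ to cover. So the hitting rates of any $N$ states must add up to at least about $(N\ln N)/t^*_{cov}$ (Appendix C).

**From a set to its members.** A set may be rarely hit even though the rates of its members have a large sum, because each visit may touch many members. We rule this out after splitting $\mathcal S$ into $\mathrm{poly}(t^*_{mix}/\epsilon)$ pieces. For $B$ inside a piece, we charge each visit to $y\in B$ so that an unavoidable run of returns to $y$ costs about one. The optimal policy for this cost has hitting rates that add up to at most about $1/H_B$. It follows that $H_B$ is at most about $t^*_{cov}/(|B|\ln|B|)$ (Appendix D).

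**Counting the survivors.** In each piece, the logarithm of the number of unvisited states therefore decays exponentially, at rate $1/t^*_{cov}$. This gives the factor $\ln\ln n$. Under Assumption 1, we also group the states by their worst-case hitting times. The decay is then needed only for time $t^*_{cov}\ln\tau$, after which a union bound finishes in one further $t^*_{cov}$. The last $\mathrm{poly}(t^*_{mix}/\epsilon)$ states account for the additive term in (4) (Appendix E).

## 5. Summary

Stationary policies determine worst-case hitting times, but they do not determine worst-case cover times even up to a constant. For bounded mixing time, memory costs asymptotically a factor $\ln\ln|\mathcal S|$ in the worst case, and a factor $1+\ln\tau$ when the ergodicity parameter is fixed. Without any bound on the mixing time, the largest ratio lies between orders $\ln\ln|\mathcal S|$ and $\ln|\mathcal S|$, and we leave its order open.

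## Appendix A. Notations

In Appendices A–E we write $t=t^*_{mix}$ and set

$$\eta=\frac1{\lceil20/\epsilon\rceil}\le\frac1{40},\qquad K=\frac{12t}{\eta^2},\qquad\kappa=\frac{1+5\eta}{(1-\eta)^2(1-3\eta)}\,t^*_{cov}.$$

For a state $y$ and a policy $\pi$, define

$$c_y=\frac{R_y}{H_y},\qquad H^\pi_y=\max_x\mathbf E^\pi_xT_y,\qquad\lambda^\pi_y=\frac1{H^\pi_y+4t}.$$

We call $\lambda^\pi_y$ the *hitting rate* of $y$. Since $R_y\le1+H_y$ and $H_y\ge1$, we have $c_y\le2$. Likewise $1/\nu^\pi_y\le1+H^\pi_y$, so

$$\sum_y\lambda^\pi_y\le1.\tag{5}$$

Start at $y$, let $\zeta$ be a stopping time with finite mean, and let $V$ count the visits to $y$ at times $0,\dots,\zeta-1$. By (1), $1+P^af_y-f_y\le R_y\mathbb 1_{\{y\}}$ for all $a$, with equality along $\pi_y$. Optional stopping gives

$$\mathbf E_yf_y(s_\zeta)+\mathbf E_y\zeta\le R_y\,\mathbf E_yV\quad\text{for every strategy, with equality under }\pi_y.\tag{6}$$

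We use three standard facts about the chain of a policy $\pi$.

- **Mixing** (Levin et al., 2009, Chapter 4). Any two rows of $(P^\pi)^{jt}$ are within total variation distance $2^{-j}$.
- **Occupation identity** (Aldous and Fill, 2002, Chapter 2). If $\zeta>0$ is a stopping time with finite mean and $s_0=s_\zeta=y$, then the expected number of visits to $x$ before time $\zeta$ is $\nu^\pi_x\,\mathbf E_y\zeta$.
- **Matthews' lower bound** (Levin et al., 2009, Chapter 11). If $|I|\ge2$, then $\max_x\mathbf E_x^\pi T_{cov}\ge\ln|I|\cdot\min_{z\ne y\in I}\mathbf E^\pi_zT_y$.

## Appendix B. Safe Sets

**Lemma 5** *Let $\theta\in(0,1)$ and suppose $H_B\ge4t/\theta$. Then the set $\Sigma=\{x:f_B(x)\ge(1-\theta)H_B\}$ satisfies $H_\Sigma\le4t$.*

**Proof** Let $\sigma$ be the policy that follows $\pi_B$ on $\Sigma$ and $\pi_\Sigma$ elsewhere. Start it at a state $x_0$ with $f_B(x_0)=H_B$, and let $\xi$ be its exit time from $\Sigma$. The sets $\Sigma$ and $B$ are disjoint, so the equality in (1) gives

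$$\mathbf E^\sigma_{x_0}\big[H_B-f_B(s_{t\wedge\xi})\big]=\mathbf E^\sigma_{x_0}[t\wedge\xi]\le t.$$

The variable on the left is nonnegative, and it exceeds $\theta H_B\ge4t$ when $\xi\le t$. Hence $\mathbf P^\sigma_{x_0}(s_t\in\Sigma)\ge3/4$.

By mixing, $\mathbf P^\sigma_x(s_t\in\Sigma)\ge1/4$ for every $x$, and so $\mathbf E^\sigma_xT_\Sigma\le4t$. Before $T_\Sigma$ the policy $\sigma$ agrees with $\pi_\Sigma$, so this expectation equals $f_\Sigma(x)$. ∎

We write $\Sigma_B$ for this set when $\theta=\eta$.

**Lemma 6** *Every state satisfies $H_y\le8tR_y$. If $H_y\ge4t/\eta$, then every policy $\pi$ satisfies*

$$\lambda^\pi_y\le\frac{c_y\nu^\pi_y}{1-\eta}\le\frac{\tau}{(1-\eta)H_y}.\tag{7}$$

**Proof** For the first claim we may assume $H_y\ge8t$. Apply Lemma 5 with $B=\{y\}$ and $\theta=1/2$, and apply (6) with $\zeta=T_\Sigma$. This gives $H_y/2\le R_y\mathbf E_yV\le4tR_y$.

For (7), run $\pi$ from $y$ until it reaches $\Sigma_y$, and then until it returns to $y$. By Lemma 5, the expected duration is at most $4t+H^\pi_y=1/\lambda^\pi_y$. By (6), the expected number of visits to $y$ before $T_{\Sigma_y}$ is at least $(1-\eta)H_y/R_y$. The occupation identity now yields $(1-\eta)/c_y\le\nu^\pi_y/\lambda^\pi_y$.

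Finally, $R_y\nu^\pi_y=\nu^\pi_y/\nu^{\pi_y}_y\le\tau$ by Assumption 1. ∎

## Appendix C. Hitting Rates of a Stationary Policy

The next lemma combines Matthews' lower bound with a thinning of the target set, in the spirit of Zuckerman (1992).

**Lemma 7** *For every policy $\pi$ and every $\lambda>0$,*

$$\big|\{y:\lambda^\pi_y\le\lambda\}\big|\le\frac K3\exp\Big(\frac{\lambda\,t^*_{cov}}{1-3\eta}\Big).\tag{8}$$

*Consequently, every set $B$ of $N\ge1$ states satisfies*

$$\sum_{y\in B}\lambda^\pi_y\ge(1-3\eta)\frac{N\ln(N/K)}{t^*_{cov}}.\tag{9}$$

**Proof** *Step 1.* Put $L=t/\eta$. Fix $y$, let $u(x)=\mathbf E^\pi_xT_y$, and let $x_0$ maximize $u$. Rows of $(P^\pi)^L$ are within distance $2^{-1/\eta}\le\eta$. So for every $z$,

$$H^\pi_y\le L+\mathbf E_{x_0}u(s_L)\le L+\eta H^\pi_y+\mathbf E_zu(s_L)\le L+\eta H^\pi_y+u(z)+\mathbf P_z(T_y\le L)\,H^\pi_y.$$

Suppose that $\mathbf P_z(T_y\le L)\le\eta$ and $\lambda^\pi_y\le1/D$, where $D=2t/\eta^2$. Then $L+4t\le2t/\eta\le\eta/\lambda^\pi_y$, and therefore

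$$\mathbf E^\pi_zT_y\ge(1-2\eta)\Big(\frac1{\lambda^\pi_y}-4t\Big)-L\ge\frac{1-3\eta}{\lambda^\pi_y}.\tag{10}$$

*Step 2.* Let $Y=\{y:\lambda^\pi_y\le\lambda\}$. Discard the states with $\lambda^\pi_y>1/D$. By (5) there are at most $D$ of them.

On the remaining states, draw an arc $z\to y$ when $y\ne z$ and $\mathbf P_z(T_y\le L)>\eta$. At most $L$ new states are visited in $L$ steps, so each out-degree is less than the integer $L/\eta=D/2$. The underlying undirected graph has average degree at most $D-2$. By Turán's theorem it has an independent set $I$ with $|I|\ge(|Y|-D)/D$.

By (10) and Matthews' lower bound, $|I|\le\exp(\lambda t^*_{cov}/(1-3\eta))$. Since $|Y|\le D+D|I|$ and $2D=K/3$, this proves (8).

*Step 3.* By (8), the $i$-th smallest rate in $B$ is at least $(1-3\eta)\ln(3i/K)/t^*_{cov}$. Summing over $i$ and using $N!\ge(N/3)^N$ proves (9). ∎

Taking $B=\mathcal S$ and using (5), we obtain

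$$t^*_{cov}\ge(1-3\eta)\,n\ln(n/K).\tag{11}$$

## Appendix D. Worst-Case Hitting Times of Sets

**Theorem 8** *If $n\ge K$, then $\mathcal S$ can be partitioned into at most $K^2$ pieces such that every subset $B$ of a piece with $|B|=N>K$ satisfies*

$$H_B\le\frac{\kappa}{N\ln(N/K)}.\tag{12}$$

In this appendix let $L=16t^2/\eta$. For $y\ne z$, let $q(z,y)$ be the expected number of visits to $y$ at times $1,\dots,L-1$ when $\pi_z$ is started at $z$. Put $q(z,z)=0$. Call $B$ *sparse* if

$$\sum_{y\in B}q(z,y)\le\eta\qquad\text{for every }z\in B.$$

Subsets of sparse sets are sparse. Theorem 8 rests on two lemmas. The first is the known majority-coloring argument (Girão et al., 2017; Knox and Šámal, 2018), which we include for completeness.

**Lemma 9** *The state space can be partitioned into at most $J=2L/\eta$ sparse sets.*

**Proof** The row sums of $q$ are less than $L$. Increase its off-diagonal entries to obtain a matrix $\bar q$ with zero diagonal, positive off-diagonal entries and all row sums equal to $L$. Let $w>0$ be the stationary distribution of $\bar q/L$.

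Give the pair $\{z,y\}$ the weight $w_z\bar q(z,y)+w_y\bar q(y,z)$. The pairs containing $z$ have total weight $2Lw_z$. Choose a coloring with $J$ colors that minimizes the total weight of monochromatic pairs. Recoloring $z$ cannot reduce this weight, so the monochromatic pairs containing $z$ weigh at most $2Lw_z/J=\eta w_z$. Dividing by $w_z$ shows that each color class is sparse. ∎

**Lemma 10** *If $B$ is sparse and $H_B\ge4t/\eta$, then some deterministic policy $\pi$ satisfies*

$$\sum_{y\in B}\lambda^\pi_y\le\frac{1+5\eta}{(1-\eta)^2H_B}.$$

**Proof** Define a cost by $c(y)=c_y$ on $B$ and $c=0$ elsewhere. Let $\pi$ attain the least average cost $\bar v$. Each $y\in B$ has $H_y\ge H_B\ge4t/\eta$, so (7) gives

$$\sum_{y\in B}\lambda^\pi_y\le\frac{\bar v}{1-\eta}.\tag{13}$$

We bound $\bar v$ using a strategy that starts in $\Sigma_B$ and repeats the following cycle.

1. Follow $\pi_B$ until $B$ is hit, say at $z$.
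2. Follow $\pi_z$ until $\Sigma_B$ is reached.

The first part costs nothing and has expected length at least $(1-\eta)H_B$. Let $\zeta$ be the length of the second part. Given $z$, Lemma 5 shows that $\mathbf E\zeta\le4t$.

By the equality in (6), the visits to $z$ have expected cost at most

$$c_z\,\frac{H_z+4t}{R_z}=1+\frac{4t}{H_z}\le1+\eta.$$

The expected number of visits to $B\setminus\{z\}$ at times less than $L$ in the second part is at most $\eta$, by sparsity. By Lemma 5 and Markov's inequality, the expected number of later visits is at most

$$\mathbf E(\zeta-L)^+\le4t\,\mathbf P(\zeta>L)\le\frac{16t^2}L=\eta.$$

Each such visit costs at most $2$. So a cycle has expected cost at most $1+5\eta$.

Apply optional stopping to (2) at the end of the $j$-th cycle. Since $\bar v\ge0$,

$$j(1+5\eta)+\max h-\min h\ge\bar v\,j\,(1-\eta)H_B.$$

Let $j\to\infty$ and substitute the resulting bound on $\bar v$ into (13). ∎

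**Proof of Theorem 8** Split the classes of Lemma 9 into pieces of size at most $b=\lfloor\eta n/(4t)\rfloor$. Since $n\ge K$, we have $b\ge\eta n/(8t)$. This requires at most $J+n/b\le32t^2/\eta^2+8t/\eta\le K^2$ pieces.

Let $B$ be a subset of a piece with $|B|=N>K$. If $H_B\ge4t/\eta$, then (12) follows from Lemma 10 and (9). Otherwise, $N\le b$ and (11) give

$$H_B<\frac{4t}\eta\le\frac nN\le\frac{n\ln(n/K)}{N\ln(N/K)}\le\frac\kappa{N\ln(N/K)}.\qquad∎$$

## Appendix E. Cover Time Under Arbitrary Strategies

The bounds in this appendix hold for every strategy and every starting state. They therefore also hold conditionally on the history up to a stopping time. We begin with a discrete form of the lemma of Khas'minskii (1959).

**Lemma 11** *If $\beta>0$ and $\beta H_B<1$, then $\mathbf Ee^{\beta T_B}\le1/(1-\beta H_B)$. Moreover, any $N$ given states are all visited within $2t^*_{hit}\ln(2N)$ expected steps.*

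**Proof** We may assume $B\ne\mathcal S$, so that $H_B\ge1$ and $\beta<1$. For an integer $T\ge0$,

$$(1-\beta)^{-T}=1+\beta\sum_{j=0}^{T-1}(1-\beta)^{-(T-j)}.$$

Let $m_k$ be the supremum of $\mathbf E(1-\beta)^{-(T_B\wedge k)}$ over strategies and starting states. Put $T=T_B\wedge k$ and condition the $j$-th term on the history at time $j$. This gives $m_k\le1+\beta H_Bm_k$. Let $k\to\infty$ and use $e^\beta\le(1-\beta)^{-1}$.

For the second claim, take $\beta=1/(2t^*_{hit})$. Jensen's inequality gives $\beta\,\mathbf E\max_yT_y\le\ln\sum_y\mathbf Ee^{\beta T_y}\le\ln(2N)$. ∎

**Lemma 12** *Let $B$ be a nonempty subset of a piece from Theorem 8. Let $M\ge3K$ be an integer, and let $\Lambda\ge0$ satisfy $\ln(|B|/K)\le e^\Lambda\ln(M/K)$. If*

$$k\ge\kappa\Big(\frac\Lambda{1-\eta}+\eta\Big),$$

*then more than $M$ states of $B$ are unvisited at time $k$ with probability at most $e^{-\eta^2M}$.*

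**Proof** Assume $|B|>M$. For $M<N\le|B|$, let $D_N$ be the time taken for the number of unvisited states of $B$ to fall from $N$ to $N-1$. This is the hitting time of an $N$-element subset of a piece. By Theorem 8, that subset has worst-case hitting time at most

$$h_N:=\frac\kappa{N\ln(N/K)}\le\frac\kappa M.$$

Put $\beta=\eta M/\kappa$, so that $\beta h_N\le\eta$. Applying Lemma 11 successively gives

$$\mathbf E\exp\Big(\beta\sum_ND_N\Big)\le\prod_N\frac1{1-\beta h_N}\le\exp\Big(\frac\beta{1-\eta}\sum_Nh_N\Big).$$

Also

$$\sum_Nh_N\le\kappa\int_M^{|B|}\frac{dx}{x\ln(x/K)}\le\kappa\Lambda.$$

Markov's inequality now gives $\mathbf P(\sum_ND_N>k)\le e^{-\beta\kappa\eta}=e^{-\eta^2M}$. ∎

**Proof of Theorem 2** If $n<K$, then Lemma 11 already gives (4). Assume $n\ge K$. For each $\Lambda_0\in\{\ln\ln n,\ 1+\ln\tau\}$, we show that there is an integer

$$k_0\le\frac{1+2\eta}{1-\eta}\,\kappa\Lambda_0+2\tag{14}$$

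such that, with probability at least $1-2\eta$, at most $K^6$ states are unvisited at time $k_0$.

*Step 1: $\Lambda_0=\ln\ln n$.* Apply Lemma 12 to each piece, with $M=K^2$ and $\Lambda=\ln\ln n\ge1$. Since $\eta^2K\ge12$, the total failure probability is at most $K^2e^{-12K}\le\eta$. If no piece fails, at most $K^4$ states remain.

*Step 2: $\Lambda_0=1+\ln\tau$.* Fix any policy $\pi$. A state with $H_y<4t/\eta$ has $\lambda^\pi_y\ge\eta/(8t)$, so by (5) there are at most $K$ such states. Since $H_y\le\kappa$, the other states are partitioned by the sets

$$G_j=\{y:H_y\ge4t/\eta,\ \ j\le\kappa/H_y<j+1\},\qquad j\ge1.$$

For $y\in G_j$, inequality (7) gives $\lambda^\pi_y\le\tau(j+1)/((1-\eta)\kappa)$. Then (8) yields

$$|G_j|\le Ke^{\tau(j+1)}.$$

Apply Lemma 12 to each nonempty intersection of $G_j$ with a piece, using $M=\lceil K^2e^{j+1}\rceil$ and $\Lambda=\ln\tau$. The total failure probability is at most $K^2\sum_{j\ge1}e^{-12Kj}\le\eta$. Outside this event, at time

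$$k_1=\Big\lceil\kappa\Big(\frac{\ln\tau}{1-\eta}+\eta\Big)\Big\rceil$$

at most $2K^4e^{j+1}$ states of $G_j$ are unvisited, for all $j$ simultaneously.

Run for another $k_2=\lceil\kappa(1+\eta)/(1-\eta)\rceil$ steps. By Lemma 11 with $\beta=(1-\eta)/H_y$, a state $y\in G_j$ stays unvisited with conditional probability at most $\eta^{-1}e^{-(1+\eta)j}$. The conditional expected number of survivors in $\bigcup_jG_j$ is therefore at most

$$\frac{2eK^4}\eta\sum_{j\ge1}e^{-\eta j}\le\frac{2eK^4}{\eta^2}\le\frac{K^5}2.$$

By Markov's inequality, with conditional probability at least $1-\eta$ the total number of survivors is at most $K^5/(2\eta)+K\le K^6$. The time $k_0=k_1+k_2$ satisfies (14).

*Step 3.* Apply this result to consecutive blocks of $k_0$ steps. The expected time until at most $K^6$ states remain is at most $k_0/(1-2\eta)$. Lemma 11 handles the remaining states, so

$$t^{ad}_{cov}\le\frac{(1+5\eta)(1+2\eta)}{(1-\eta)^3(1-2\eta)(1-3\eta)}\,\Lambda_0\,t^*_{cov}+3+2t^*_{hit}\ln(2K^6).$$

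The fraction has nonnegative Taylor coefficients, so it is convex in $\eta$. It equals $1$ at $\eta=0$ and is less than $3/2$ at $\eta=1/40$. Hence it is at most $1+20\eta\le1+\epsilon$. Since $K=\mathcal O(t/\epsilon^2)$ and $t/\epsilon\ge2$, this proves (4). ∎

## Appendix F. Lower Bounds

**Lemma 13** *Consider the MDP of Section 3 as $n\to\infty$. Suppose that $\ell\to\infty$, $\ell\le\ln m$, and $g$ is bounded. Then*

$$t^*_{cov}\le(1+o(1))Z,\qquad t^{ad}_{cov}\ge(1+\ln\rho-o(1))Z.$$

*For large $n$ we have $t^*_{mix}\le\lceil3g\rceil$, and $t^*_{mix}=1$ if $g=1$.*

**Proof** *Step 1: policies.* Call a visit to an ordinary state, together with any stay in a rare state that directly follows it, a *round*. After an initial segment of bounded expected length, the rounds of a policy are independent and identically distributed, and each starts at a uniform ordinary state. Since $p_i\le1/n$, their mean length is $1+g\sum_ip_i=1+o(1)$.

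Let $\bar p_y$ be the probability that a round visits the rare state $y$. The vector $\bar p$ is an average of permutations of $(p_i)$. By convexity, $\sum_ye^{-k\bar p_y}\le\sum_ie^{-kp_i}$. So for $k=uZ$ with $u>1$, the probability that $k$ rounds fail to cover $\mathcal S$ is at most

$$n^{1-u}+\sum_{i\ge1}\min\{i^{-u},e^{-\ell u}\}\le n^{1-u}+\frac u{u-1}\,e^{-\ell(u-1)}.$$

Cap this bound at $1$ and integrate over $u$. Since $\ell\to\infty$, the expected number of rounds is at most $(1+o(1))Z$, uniformly over policies. Wald's identity gives the bound on $t^*_{cov}$.

*Step 2: Algorithm 1.* Start at an ordinary state. When $N$ rare states are unvisited, each round finds one of them with probability $\sum_{i\le N}p_i\le N\max\{\ln N,\ell\}/Z$. Hence

$$t^{ad}_{cov}\ge Z\int_1^m\frac{dx}{x\max\{\ln x,\ell\}}=Z\Big(1+\ln\frac{\ln m}\ell\Big)=(1+\ln\rho-o(1))Z.$$

*Step 3: mixing.* Every policy is irreducible and aperiodic. For $k\ge1$, the law of $s_k$ conditioned on the ordinary states is uniform, and the same holds for $\nu^\pi$. Their distance is therefore at most the larger of their masses on the rare states. These masses are at most $(1-1/g)^k+k/\ln n$ and $g/\ln n$, respectively. Take $k=\lceil3g\rceil$, or $k=1$ when $g=1$. ∎

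**Proof of Theorem 3(a) and (b)** For (a), fix $\rho\in(1,\tau)$ with $\ln\rho>\ln\tau-\delta$, and take $g=\sqrt\rho$. By the decomposition into rounds, an ordinary state has stationary probability $(1+o(1))/n$. A rare state has stationary probability $(1+o(1))g\bar p_y$, where $1/(\rho n)\le\bar p_y\le1/n$. So Assumption 1 holds for large $n$, and Lemma 13 gives the claim.

For (b), take $\rho=\ln n/\ln\ln n$ and $g=1$ in Lemma 13. ∎

**Proof of Theorem 3(c)** *Step 1: construction.* Let $r\ge4$, $d=2^r$ and $m=2^d$. The *targets* are the $m$ strings in $\{0,1\}^d$. There is also a *hub*, and there are *auxiliary* states of two kinds: selectors $1,\dots,r$, and pairs $(j,u)$ with $1\le j\le r$ and $u$ a binary string of length at most $d$. The number of states satisfies $m\le n\le m^2$, so $r=\Theta(\ln\ln n)$. Put

$$\delta=\frac1{md},\qquad\gamma=\frac1{n^2},\qquad Z=mdn^2.$$

The actions are $0$ and $1$, and the transitions are as follows.

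- The hub is left with probability $1/d$ per step. A departure leads to selector $1$ with probability $1-\delta$, in which case we call it *regular*. Otherwise it leads to a uniform auxiliary state.
- At selector $j$, action $0$ leads to $(j,\emptyset)$ and action $1$ leads to selector $j+1$. At selector $r$, both actions lead to $(r,\emptyset)$.
- At $(j,u)$ with $|u|<d$, one bit is appended to $u$. It is a fair coin if $|u|<2^j$, and it is the action otherwise.
- At $(j,u)$ with $|u|=d$, a string $y$ is drawn uniformly among those that share the first $2^j$ bits of $u$. The process moves to target $y$ with probability $\gamma2^j/d$ if $y=u$, and with probability $\gamma$ if $y\ne u$. Otherwise it moves to the hub.
- Every target leads to the hub.

Every policy is irreducible and aperiodic. From any state the hub is reached within $r+d+2\le2d$ steps. So from any starting state, the first departure occurs at each time in $(2d,3d]$ with probability at least $(1-1/d)^{3d}/d\ge1/(64d)$. The evolution after a departure does not depend on the past. Thus all rows of $(P^\pi)^{3d}$ share a component of mass at least $1/64$, and $t^*_{mix}=\mathcal O(d)=\mathcal O(\ln n)$.

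*Step 2: policies.* A *round* now consists of a stay at the hub and the following excursion. Under a policy, rounds are independent and identically distributed, with mean length at most $3d$.

In a regular round, a deterministic policy chooses a level $j$ and *names* one string for each prefix of length $2^j$. It visits target $y$ with probability $w_y/Z$, where $w_y=2^j$ for the $2^{2^j}$ named strings and $w_y=d$ for the others. For $v\ge1$,

$$\sum_ye^{-vw_y}\le(2e^{-v})^{2^j}+(2e^{-v})^d\le4e^{-v}.$$

No auxiliary state repeats within a round, so a round of a randomized policy is a mixture of rounds of deterministic policies. By convexity, $k$ rounds miss some target with probability at most $4e^{-(1-\delta)k/Z}$. The targets are therefore covered in $\mathcal O(Z)$ expected rounds.

Each auxiliary state is visited in a round with probability at least $\delta/n$. All of them are therefore visited within $n^2/\delta=Z$ expected rounds. By Wald's identity, $t^*_{cov}=\mathcal O(Zd)$.

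*Step 3: a strategy.* Start at the hub and run stages $j=r,r-1,\dots,4$, each lasting $\lfloor Z/32\rfloor$ rounds. Stage $j$ requires that every prefix of length $2^j$ have an unvisited target. This holds for $j=r$. Throughout the stage, the strategy uses level $j$ and names one fixed such target for each prefix. If the requirement fails, it acts arbitrarily.

In one round, a named target is visited with probability at most $2^j/Z+\delta\gamma\le2^{j+1}/Z$. So it survives the stage with probability at least $e^{-2^j/8}$.

Let $b_j=2^{2^{j-1}}$. There are $b_j$ prefixes of length $2^{j-1}$, and each contains $b_j$ named targets. The rounds of a stage are independent and each visits at most one target, so the visit counts are negatively associated (Dubhashi and Ranjan, 1998). In particular, the probability that given targets are all visited is at most the product of their individual probabilities. The requirement for the next stage thus fails with probability at most

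$$b_j\exp\big(-b_je^{-2^j/8}\big)\le b_je^{-\sqrt{b_j}}.$$

Since $b_4=256$, these bounds sum to less than $1/2$. With probability at least $1/2$, some target therefore survives all $r-3$ stages. The holding times at the hub have mean $d$ and are independent of this event. Hence

$$t^{ad}_{cov}\ge\tfrac12(r-3)\lfloor Z/32\rfloor\,d=\Omega(\ln\ln n)\,t^*_{cov}.\qquad∎$$

**Proof of Corollary 4** The lower bounds follow from Theorem 3(a) and (b). The upper bounds on $\Gamma(n,t)$ follow from Theorem 2 and $t^*_{hit}\le t^*_{cov}$.

Under Assumption 1, Lemma 6 gives $t^*_{hit}\le8t\sqrt\tau\,n$. Together with (11), this shows that $t^*_{hit}/t^*_{cov}\to0$ uniformly for fixed $t$ and $\tau$. Theorem 2 then gives $\limsup_n\Gamma(n,t,\tau)\le(1+\epsilon)(1+\ln\tau)$ for every $\epsilon\in(0,1/2]$. ∎
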